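# A short proof of likelihood asymptotics for the latent state hazard model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent state hazard model describes the risk of failure as accumulated wear plus a transient term. The main theorem of Moghaddass and Rudin (2015) asserts that its likelihood equations have a consistent, asymptotically normal and efficient solution. We give a short, self-contained proof. Because a unit fails only once, the total curvature of its log-likelihood has an integrable bound, however long the unit lives. This one bound yields the information identity and makes a scoring step a contraction. The proof uses neither convexity nor third derivatives, and it weakens the requirement of bounded features to a second moment condition.

## 1. Introduction

An operator deciding whether to stop a wind turbine would like to know how much of its current risk is permanent wear and how much will pass with the weather. The latent state hazard model of Moghaddass and Rudin (2015), hereafter MR, estimates the two parts from sensor histories. Its statistical justification is their Theorem 1, on the large-sample behavior of the likelihood equations.

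The difficulty in that theorem is that each observation is a whole lifetime. Its log-likelihood has a random, unbounded number of terms, each term depends on the entire past, and the sum need not be concave. Our proof has three parts.

1. *Derivatives are controlled by the hazard.* The hazard is a positive sum of exponentials. The curvature contributed by a survived period is therefore at most a multiple of the hazard in that period.
2. *Failure occurs once.* The expected hazard survived in a period is at most the probability of failing in that period, and these probabilities sum to one. The total curvature is therefore integrable.
3. *A scoring step is a contraction.* Its fixed point solves the likelihood equations, and the contraction inequality gives all three conclusions of the theorem.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 checks their assumptions for identically distributed features. The entire proof of the theorem is in Appendices A and B. Appendices C and D concern only the assumptions.

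## 2. Related work

Three lines of work bear on the proof: verification of regularity conditions, martingale methods for lifetimes, and direct construction of roots.

The first goes back to Cramér (1946). MR follow it, checking seven conditions and then invoking a general theorem of Lehmann and Casella (1998). Their verification expands the covariance of the score as a fourfold sum and bounds third derivatives, assuming bounded features. For identifiability and positive definiteness it appeals to a convexity claim, their Proposition 1, which does not hold in general (Appendix D). We know of no other proof for this model.

In the second line, the score of a lifetime is treated as a martingale. Borgan (1984) does this in continuous time, and Arjas and Haara (1987) do it for discrete logistic hazards. Efron and Johnstone (1990) express Fisher information through the hazard rate. The information formula below is of their type, and the exchange of an indicator of failure for its conditional probability is standard in this literature. Liu (2023) treats a complementary log–log hazard with a random number of periods, under a Lindeberg condition on the score.

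The third line includes Foutz (1977) and Yuan and Jennrich (1998). Our contraction step is the argument of Kuchibhotla (2018, Theorem 2.1), and we give it in full. Working at distances inversely proportional to the largest covariate is familiar from logistic regression; see Hjort and Pollard (1993), Bach (2010) and Kuchibhotla (2018).

What we add is the lifetime curvature bound of Proposition 1(a), and the observation that it is the only model-specific estimate needed. With it, the proof requires (i) no general theorem on maximum likelihood, (ii) no separate argument for identifiability or consistency, and (iii) no bound on the tail of the lifetime or on the growth of the baseline hazards.

## 3. The latent state hazard model

We observe $N$ independent, identically distributed units until failure. As in MR, the measurement interval is one. We use the following notation for one unit, adding a superscript $(i)$ for unit $i$.

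- $T\in\{1,2,\dots\}$ is the lifetime, and $y_j=\mathbf 1\{T=j\}$.
- $x(j)\in\mathbb R^P$ is the feature vector in period $j$, and $z_j=(1,x(j))$.
- $K_j=\max_{l\le j}|z_l|$, and $K=K_T$.
- $\theta=(a,b)\in\mathbb R^d$ is the parameter, where $a=(\alpha_0,\boldsymbol\alpha)$, $b=(\beta_0,\boldsymbol\beta)$ and $d=2P+2$.

Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. Given known nonnegative baselines $\mu_0$ and $g_0$, the hazard and the failure probability in period $j$ are

$$
\lambda_j(\theta)=\sum_{l=1}^{j}\mu_0(l)e^{b^\top z_l}+g_0(j)e^{a^\top z_j},
\qquad p_j(\theta)=1-e^{-\lambda_j(\theta)}. \tag{1}
$$

A period in which $\lambda_j$ vanishes identically cannot contain a failure, and is left out of all sums over periods.

Let $\mathcal F_j$ be generated by the features observed through period $j$ and the outcomes of the earlier periods. The model says that

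$$
\mathbb P(T=j\mid\mathcal F_j)=p_j(\theta^0)\quad\text{on }\{T\ge j\}. \tag{2}
$$

The true value $\theta^0$ is an interior point of the parameter set $\Theta$, for instance of the set $\{|\boldsymbol\alpha|<M,\ |\boldsymbol\beta|<M\}$ used by MR. The features may be internal or external, and may depend on their own past in any way.

## 4. Properties and inference

### 4.1. Likelihood and assumptions

The log-likelihood is $\log\mathcal L_N=\sum_{i=1}^N\ell^{(i)}$, where

$$
\ell(\theta)=\sum_{j=1}^{T}\ell_j(\theta),\qquad
\ell_j=y_j\log p_j-(1-y_j)\lambda_j. \tag{3}
$$

The Fisher information is $I=\mathbb E[\nabla\ell(\theta^0)\nabla\ell(\theta^0)^\top]$. We assume the following.

**(A1)** $\mathbb EK^2<\infty$.

**(A2)** $I$ is invertible.

Neither condition narrows the theorem of MR. Their proof takes the features to be bounded, which implies (A1), and their statement contains $I^{-1}$, which presupposes (A2).

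Neither condition can be deleted. A feature that is identically zero makes $I$ singular, and its coefficients cannot be estimated. With no restriction on the features, the theorem is false even when $I$ is finite and invertible (Appendix D).

### 4.2. Curvature of the log-likelihood

**Proposition 1.** *Assume (A1).*

*(a) There is a random variable $G$ with $\mathbb EG\le(2+e)\,\mathbb EK^2$ such that*

$$
\sum_{j=1}^T\|\nabla^2\ell_j(\theta)\|\le G\qquad\text{whenever }|\theta-\theta^0|\le 1/K.
$$

*(b) At $\theta^0$, the score $\nabla\ell$ has mean zero and finite covariance*

$$
I=-\mathbb E\nabla^2\ell=\mathbb E\sum_{j=1}^{T}\frac{1-p_j}{p_j}\,\nabla\lambda_j\nabla\lambda_j^\top. \tag{4}
$$

See Appendix A for the proof. By (4), condition (A2) says exactly that no fixed nontrivial linear combination of the partial derivatives of the hazard vanishes almost surely throughout the lifetime.

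### 4.3. Asymptotic properties

**Theorem 1.** *Assume (A1) and (A2). There are random vectors $\hat\theta_N$ that lie in $\Theta$ and solve $\nabla\log\mathcal L_N(\hat\theta_N)=0$ with probability tending to one, and that satisfy:*

*(i) $\hat\theta_N\to\theta^0$ in probability;*

*(ii) $\sqrt N(\hat\theta_N-\theta^0)\to\mathcal N(0,I^{-1})$ in distribution;*

*(iii) $N\operatorname{Cov}(\hat\theta_N)\to I^{-1}$, so that the variance of each coordinate asymptotically attains the Cramér–Rao bound.*

Appendix B contains the proof. Like the theorem of MR, this is an existence statement, and the root is identified by its closeness to $\theta^0$. In (iii) we set $\hat\theta_N=\theta^0$ on the exceptional event where the construction fails. If efficiency is understood in the usual way, through the variance of the limit law, it already follows from (ii) and needs no such convention.

## 5. Application to identically distributed features

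Call the features *external* if their whole path is drawn first and the lifetime is then generated from (1). For such features, (A2) can reduce to the absence of collinearity.

**Proposition 2.** *Let $\mu_0=g_0=1$, and let the features be external, with the same law in every period.*

*(a) Under (A1), condition (A2) holds if and only if this law is not concentrated on an affine hyperplane.*

*(b) If the vectors $x(j)$ are independent and Gaussian, then (A1) holds.*

The proof is in Appendix C. In particular, Theorem 1 covers the simulation study in Section 6.1 of MR, whose standard normal feature is unbounded.

## 6. Concluding remarks

The large-sample theory of the latent state hazard model follows from one bound on the curvature of a lifetime. The proof uses the form (1) only through smoothness and the three inequalities (5) below. It therefore applies unchanged to any hazard that is a positive sum of log-linear terms in the observed features, such as one with several wear mechanisms or with discounted past exposure.

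## Appendix A: Proof of Proposition 1

**Part (a).** The hazard $\lambda_j$ is a sum of terms $we^{\theta^\top v}$ with $w\ge0$ and $|v|\le K_j$. Hence

$$
|\nabla\lambda_j|\le K_j\lambda_j,\qquad
\|\nabla^2\lambda_j\|\le K_j^2\lambda_j,\qquad
\lambda_j(\theta)\le e^{K_j|\theta-\theta^0|}\lambda_j(\theta^0). \tag{5}
$$

Also, $p_j=2e^{-\lambda_j/2}\sinh(\lambda_j/2)\ge\lambda_je^{-\lambda_j/2}$, so

$$
\lambda_j^2(1-p_j)\le p_j^2,\qquad \lambda_j(1-p_j)\le p_j. \tag{6}
$$

Differentiating (3) gives

$$
\nabla\ell_j=\Big(\frac{y_j}{p_j}-1\Big)\nabla\lambda_j,\qquad
\nabla^2\ell_j=\Big(\frac{y_j}{p_j}-1\Big)\nabla^2\lambda_j-y_j\frac{1-p_j}{p_j^2}\nabla\lambda_j\nabla\lambda_j^\top. \tag{7}
$$

By (5) and (6), the norm $\|\nabla^2\ell_j\|$ is at most $K_j^2\lambda_j$ when $j<T$, and at most $2K^2$ when $j=T$. The last inequality in (5) now gives the required bound with

$$
G=2K^2+e\sum_{j<T}K_j^2\lambda_j(\theta^0).
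$$

From here on, all functions are evaluated at $\theta^0$. By (2) and (6),

$$
\begin{aligned}
\mathbb E\big[K_j^2\lambda_j\mathbf 1\{T>j\}\big]
&=\mathbb E\big[K_j^2\lambda_j(1-p_j)\mathbf 1\{T\ge j\}\big]\\
&\le\mathbb E\big[K_j^2p_j\mathbf 1\{T\ge j\}\big]
=\mathbb E\big[K^2\mathbf 1\{T=j\}\big].
\end{aligned}
$$

Summing over $j$ yields $\mathbb EG\le(2+e)\mathbb EK^2$.

**Part (b).** Put $\ell_j=0$ for $j>T$, and let $s_j=\nabla\ell_j$. On $\{T\ge j\}$, given $\mathcal F_j$, the only random quantity in (7) is the Bernoulli$(p_j)$ variable $y_j$. Therefore $\mathbb E[s_j\mid\mathcal F_j]=0$ and

$$
\mathbb E[s_js_j^\top\mid\mathcal F_j]
=\mathbf 1\{T\ge j\}\frac{1-p_j}{p_j}\nabla\lambda_j\nabla\lambda_j^\top
=-\mathbb E[\nabla^2\ell_j\mid\mathcal F_j]. \tag{8}
$$

Taking traces and using (a), we get $\sum_j\mathbb E|s_j|^2\le d\,\mathbb EG<\infty$. The $s_j$ are martingale differences, hence orthogonal, so the series $\nabla\ell=\sum_js_j$ converges in $L^2$. Its mean is zero and its covariance is $\sum_j\mathbb E[s_js_j^\top]$. Taking expectations in (8) and summing over $j$, which (a) permits, gives (4). ∎

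## Appendix B: Proof of Theorem 1

The solutions $\theta^0+h$ of the likelihood equations correspond to the fixed points of

$$
\Phi(h)=h+(NI)^{-1}\nabla\log\mathcal L_N(\theta^0+h).
$$

Put $u_N=\Phi(0)$ and $Z_N=\sqrt N\,u_N$. By Proposition 1(b), $Z_N$ has mean zero and covariance $I^{-1}$. By the central limit theorem, it converges in distribution to $Z\sim\mathcal N(0,I^{-1})$.

**Step 1: $\Phi$ is nearly constant on a small ball.** Let

$$
r_N=1/\max\{N^{1/4},K^{(1)},\dots,K^{(N)}\}.
$$

Then $\sqrt N\,r_N\to\infty$ in probability, because for every $c>0$,

$$
\mathbb P\Big(\max_{i\le N}K^{(i)}>c\sqrt N\Big)\le c^{-2}\,\mathbb E\big[K^2\mathbf 1\{K>c\sqrt N\}\big]\to0.
$$

For one unit, define

$$
W_N=\sup\big\{\|\nabla^2\ell(\theta^0+h)-\nabla^2\ell(\theta^0)\|:\ |h|\le\min(N^{-1/4},1/K)\big\}.
$$

Continuity gives $W_N\to0$ pointwise, and Proposition 1(a) gives $W_N\le2G$. Hence $\mathbb EW_N\to0$ by dominated convergence.

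On the ball $|h|\le r_N$, the Jacobian of $\Phi$ has norm at most

$$
\varepsilon_N=\|I^{-1}\|\Bigg(\Big\|I+\frac1N\sum_{i=1}^N\nabla^2\ell^{(i)}(\theta^0)\Big\|+\frac1N\sum_{i=1}^NW_N^{(i)}\Bigg).
$$

The first term in parentheses tends to zero by (4) and the law of large numbers. The second has mean $\mathbb EW_N$. Thus $\varepsilon_N\to0$ in probability.

**Step 2: the root.** Since $Z_N$ is bounded in probability, the event

$$
A_N=\{\varepsilon_N\le1/2,\ |u_N|\le r_N/2\}
$$

has probability tending to one. On $A_N$, the map $\Phi$ is $\tfrac12$-Lipschitz on the ball $|h|\le r_N$ and sends this ball into itself. By Banach's contraction principle, the iterates $\Phi^k(0)$ converge to a fixed point $h_N$, which is thus measurable. It satisfies

$$
|h_N-u_N|=|\Phi(h_N)-\Phi(0)|\le\varepsilon_N|h_N|,\qquad\text{and so}\qquad |h_N|\le2|u_N|.
$$

Set $\hat\theta_N=\theta^0+h_N$ on $A_N$, and $\hat\theta_N=\theta^0$ elsewhere. Since $r_N\le N^{-1/4}$, this point lies in $\Theta$ for large $N$. Moreover,

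$$
\big|\sqrt N(\hat\theta_N-\theta^0)-Z_N\big|\le\delta_N|Z_N|, \tag{9}
$$

where $\delta_N=2\varepsilon_N$ on $A_N$ and $\delta_N=1$ elsewhere. We have $0\le\delta_N\le1$ and $\delta_N\to0$ in probability. Slutsky's lemma now gives (ii), and (i) follows.

**Step 3: the variance.** Since $\mathbb E|Z_N|^2=\mathbb E|Z|^2$, for every $c>0$ we have

$$
\mathbb E\big[\delta_N^2|Z_N|^2\big]\le c\,\mathbb E\delta_N^2+\mathbb E|Z|^2-\mathbb E\min(|Z_N|^2,c).
$$

Letting $N\to\infty$ and then $c\to\infty$ shows that the right side of (9) tends to zero in $L^2$. As $\operatorname{Cov}(Z_N)=I^{-1}$, this proves (iii). ∎

## Appendix C: Proof of Proposition 2

Write $\theta^0=(a,b)$. For $v=(s,t)\in\mathbb R^d$, put $\phi(z)=(s^\top z)e^{a^\top z}$ and $\psi(z)=(t^\top z)e^{b^\top z}$. Given the feature path, every period is reached with positive probability. So by (4), $v^\top Iv=0$ if and only if

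$$
\phi(z_j)+\sum_{l\le j}\psi(z_l)=0\quad\text{almost surely, for every }j. \tag{10}
$$

**Part (a).** Suppose (10) holds. The case $j=1$ gives $(\phi+\psi)(z_1)=0$, and so $(\phi+\psi)(z_2)=0$ by equality of laws. The case $j=2$ then gives $\psi(z_1)=0$, whence $\phi(z_1)=0$. Thus $s^\top z_1=t^\top z_1=0$ almost surely. If $v\ne0$, the law of $x(1)$ lies on an affine hyperplane. Conversely, if $s^\top z_1=0$ almost surely for some $s\ne0$, then $v=(s,0)$ satisfies (10).

**Part (b).** The vector $z_j$ is independent of $\{T\ge j\}$, so

$$
\mathbb EK^2\le\mathbb E\sum_{j\le T}|z_j|^2=\mathbb E|z_1|^2\,\mathbb ET.
$$

Every $\lambda_j$ is at least $c=e^{b^\top z_1}$. Hence $\mathbb E[T\mid z_1]\le(1-e^{-c})^{-1}\le1+1/c$, and $1/c$ is integrable for Gaussian features. ∎

## Appendix D: Two counterexamples

Both examples have $\mu_0=g_0=1$.

**The loss need not be convex.** Take $N=P=T=1$ and $x(1)=1$, with zero intercepts and $\alpha_1=-\beta_1=t$. The penalized loss of MR is

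$$
-\log(1-e^{-2\cosh t})+(C_1+C_2)t^2.
$$

Its second derivative at zero is $2(C_1+C_2)-2/(e^2-1)$, which is negative for small positive $C_1$ and $C_2$.

**Some restriction on the features is necessary.** Take $P=2$, true values $a=b=(0,-1,0)$, and independent external features. Let $x(1)=(2\log V,V)$, where $\mathbb P(V>t)=1/t$ for $t\ge1$. Let every later $x(j)$ be uniform on $[0,1]^2$.

*The information is finite and invertible.* At $\theta^0$ we have $\lambda_1=2V^{-2}$ and $|\nabla\lambda_1|^2\le6V^{-2}$. For $j\ge2$ we have $\lambda_j\ge1/e$ and $|\nabla\lambda_j|\le\sqrt3/V+\sqrt3\lambda_j\le7\lambda_j$. By (6) and the first equality in (8),

$$
\sum_j\mathbb E|s_j|^2\le3+49\,\mathbb E\sum_{j\le T}p_j=52.
$$

Orthogonality of the $s_j$ shows that $I$ is finite and equals the last expression in (4).

Suppose $v^\top Iv=0$, so that (10) holds. The case $j=2$ remains true with $z_3$ in place of $z_2$. Comparing it with the case $j=3$ gives $\psi(z_2)=0$ almost surely. Hence $t=0$, and then $s=0$.

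*Conclusion (ii) fails.* Let $V_*=\max_{i\le N}V^{(i)}$. With probability tending to one, $V_*\ge N^{3/4}$ and the unit attaining this maximum survives its first period. On this event, consider any $\theta$ with $|\theta-\theta^0|\le1$ and $\alpha_2\ge N^{-1/2}$.

Since $0\le\partial\lambda_j/\partial\alpha_2\le V_*\lambda_j$, equations (6) and (7) show that each failure contributes at most $V_*$ to $\partial\log\mathcal L_N/\partial\alpha_2$. Each survived period contributes a nonpositive amount. Keeping only the first period of the extreme unit among the latter, we obtain

$$
\frac{\partial\log\mathcal L_N}{\partial\alpha_2}
\le NV_*-e^{-1}V_*^{-3}e^{\alpha_2V_*}
\le V_*^{7/3}-e^{-1}V_*^{-3}\exp\big(V_*^{1/3}\big)<0
$$

for large $N$. Every consistent sequence of roots therefore has $\mathbb P(\sqrt N\hat\alpha_2\ge1)\to0$. This is incompatible with a nondegenerate normal limit.
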